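# Multiscale Gradient Prediction for Distributed Nonconvex Optimization: From √γ to γ^{1/4}

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ nodes seeks a stationary point of a sum of smooth nonconvex functions on $\mathbb R^d$. The UPP-SC-OPT method of Ou and Lu needs $O(\sqrt\gamma M\Delta/\epsilon)$ communication rounds, where $\gamma$ is the condition number of the graph Laplacian. We show that the factor $\sqrt\gamma$ reflects how the objectives are placed on the nodes. A single-loop method with one vector per link per round replaces $\sqrt\gamma M$ by a multiscale measure of heterogeneity. For every graph, every collection of smooth objectives and almost all of their $N!$ placements, the leading term becomes $\tilde O(\sqrt d\,\gamma^{1/4}M\Delta/\epsilon)$. On grids, its dependence on the network is only logarithmic. We also prove lower bounds for arbitrary randomized algorithms. They match on every graph up to $\sqrt d$ and logarithmic factors, and they show that the exponent $1/4$ is optimal.

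## I. Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x)=\sum_{i=1}^N f_i(x),\tag{1}$$

where $f_i$ is $M$-smooth, possibly nonconvex, and known only to node $i$ of a connected network. Let $\Delta$ bound the initial objective gap, let $\epsilon$ be the tolerance on the squared stationarity error, and write $T:=M\Delta/\epsilon$.

Sun and Hong [2] proved that $\Omega(\sqrt\gamma\,T)$ rounds can be necessary, and their xFILTER method nearly attains this bound. ADAPD [3] and UPP-SC-OPT [1, Theorem 5] have $O(\sqrt\gamma\,T)$ guarantees. Lu and De Sa [4] obtained $\Theta(DT)$ in terms of the diameter $D$, and [5] extended the lower bound to more networks. Later refinements replace $M$ by the smoothness of the average objective [6], treat the Polyak–Łojasiewicz (P-Ł) condition [7], or exploit similar local Hessians in convex problems [8], [9]. In all of them, $\sqrt\gamma$ or $D$ multiplies the leading term.

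The hard instances behind these bounds put one half of a chain function on a block of nodes and the other half on a distant block. The data are thus aligned with the topology. This paper determines what can be gained without such alignment. The local objectives may still be arbitrarily different.

We develop *Multiscale Gradient Prediction* (MGP), in which fresh gradients from nearby nodes compensate for the delay of gradients from distant ones. The contributions are as follows.

1. Under the assumptions of [1], MGP needs $O(D+(M+\Lambda)\Delta/\epsilon)$ rounds. The parameter $\Lambda\le DM$ sums, over all radii, the curvature mismatch between a neighborhood and the whole network (Theorem 1).
2. For almost all placements of any collection of objectives, MGP needs $\tilde O(D+\sqrt d\,\Sigma T)$ rounds. Here $\Sigma$ is an explicit graph parameter, and $\Sigma\le6\gamma^{1/4}$ on every graph (Proposition 1 and Theorem 2).
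3. Already in logarithmic dimension, every algorithm needs $\tilde\Omega(\Sigma T)$ rounds under random placement, on every graph. The dependence on $\Lambda$ in Theorem 1 is also optimal (Theorem 3).

| Graph | Factor $\sqrt\gamma$ in [1]–[3] | Factor $\Sigma$ in this paper |
|---|---|---|
| Any connected graph | $\sqrt\gamma$ | at most $6\gamma^{1/4}$ |
| Ring or path | $\Theta(N)$ | $\Theta(\sqrt N)$ |
| Square grid | $\Theta(\sqrt N)$ | $\Theta(\log N)$ |
| Cubic grid | $\Theta(N^{1/3})$ | $\Theta(1)$ |

*Table I. Network factors multiplying $T$. The last column applies to almost all placements and carries an additional factor $\tilde O(\sqrt d)$.*

The improvement cannot extend to all placements, as Theorem 3(iii) confirms. On rings, it requires $d$ to be smaller than $N$ by a logarithmic factor. MGP also communicates over a rooted spanning tree, as in [4], whereas [1] uses gossip.

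Section II states the model. Section III develops MGP, and Section IV relates it to earlier methods. Section V presents the results, Section VI concludes, and Section VII contains the proofs.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $t_+=\max\{t,0\}$. The letters $c,C$ in bounds denote positive absolute constants. The symbols $\tilde O,\tilde\Omega$ hide logarithmic factors.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes and diameter $D$. Write $\mathcal B_i(r)$ for the set of nodes within distance $r$ of node $i$. Let $\mathbf P$ be any symmetric positive semidefinite matrix with null space $\operatorname{span}(\mathbf 1)$ whose off-diagonal entries vanish outside $\mathcal E$. Then $\gamma$ is the ratio of its largest to its smallest nonzero eigenvalue. For named graphs, $\mathbf P$ is the standard Laplacian.

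**Assumption 1.** Every $\nabla f_i$ is $M$-Lipschitz.

**Assumption 2.** The function $f$ attains its minimum $f^*$, and $f(0)-f^*\le\Delta$.

Put $\bar f=f/N$. Let $L\in(0,M]$ be a Lipschitz constant of $\nabla\bar f$, and let $\delta\le2M$ be a common Lipschitz constant of the maps $\nabla(f_i-\bar f)$. The values $L=M$ and $\delta=2M$ are always valid.

Local decisions $x_1,\dots,x_N$ with mean $\bar x$ are *$\epsilon$-stationary* if

$$\frac1N\Big\|\sum_i\nabla f_i(x_i)\Big\|^2+M^2\sum_i\|x_i-\bar x\|^2\le\epsilon.\tag{2}$$

This is the gap of [1], with the consensus term weighted to be scale invariant. MGP returns the same point at every node, so our upper bounds hold for any weighting of that term. For a common point $x$, (2) reads $\|\nabla\bar f(x)\|\le\theta$, where $\theta:=\sqrt{\epsilon/N}$.

At each integer time, a node may evaluate its objective and gradient at up to $Q\ge1$ points. Consecutive times are separated by one communication round. All results allow $Q=1$.

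A *placement* of functions $\varphi_1,\dots,\varphi_N$ is a permutation $\pi$, which sets $f_i=\varphi_{\pi(i)}$. It does not affect $f,M,L,\delta$ or $\Delta$. Statements about a uniformly random placement apply in particular to independent, identically distributed local data sets, by conditioning on the unordered collection.

## III. Algorithm Development

### A. Multiscale prediction

Fix a root $o$, and let $R\le D$ be its largest distance to a node. For $0\le r\le R$, choose a model

$$\phi_r=\sum_{i\in\mathcal B_o(r)}w_{r,i}f_i,\qquad w_{R,i}=1/N,$$

and set $w_{r,i}=0$ outside $\mathcal B_o(r)$. Thus $\phi_R=\bar f$. Let $\delta_r$ be a Lipschitz constant of $\nabla h_r$, where $h_r:=\phi_r-\bar f$, and define

$$\Lambda:=\sum_{r=0}^{R-1}\delta_r.\tag{3}$$

Let $x^k$ be the root's iterate at the start of time $k$, with $x^k=0$ for $k\le0$. A gradient of $\phi_r$ can reach the root with delay $2r$. The root therefore predicts $\nabla\bar f(x)$ by

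$$g^k(x)=\nabla\phi_0(x)+q^k,\qquad q^k=\sum_{r=1}^R\nabla(\phi_r-\phi_{r-1})(x^{k-2r}).\tag{4}$$

Put $y_0=x$ and $y_r=x^{k-2r}$ for $r\ge1$. Since $h_R=0$, summation by parts gives

$$g^k(x)-\nabla\bar f(x)=\sum_{r=0}^{R-1}\big(\nabla h_r(y_r)-\nabla h_r(y_{r+1})\big).\tag{5}$$

Each model is therefore responsible for at most three iterations of movement.

### B. Distributed implementation

Take a breadth-first tree rooted at $o$, and let $p_i$ be the depth of node $i$. Then $q^k=\sum_iq_i^k$, where

$$q_i^k=\sum_{r=\max\{1,p_i\}}^R(w_{r,i}-w_{r-1,i})\nabla f_i(x^{k-2r}).$$

Iterates travel down the tree by one level per round. At time $k-p_i$, node $i$ has received $x^{k-2p_i}$. It computes $q_i^k$ from one new gradient and $O(R)$ stored ones. It then adds the partial sums from its children and sends the result to its parent.

The root thus has $q^k$ at time $k$. Each link carries one vector per direction per round. The clock starts at time $-R$ to fill the pipeline. Building the tree from a designated root is a one-time cost of $O(D)$ rounds.

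**Algorithm 1 (MGP with speed $\alpha>0$).** At each time $k\ge0$, the root does the following.

1. Set $x=x^k$.
2. Repeat $Q$ times: compute $g=g^k(x)$. If $\|g\|\le3\theta/4$, stop and broadcast $x$ as the output. Otherwise set $x\leftarrow x-(\alpha/Q)\,g/\|g\|$.
3. Set $x^{k+1}=x$.

## IV. Existing Algorithms as Specializations

1) *Delayed gradients.* Taking $\phi_r=0$ for $r<R$ gives a normalized form of the pipelined method of Agarwal and Duchi [10], with $\Lambda\le DL$.

2) *One corrected local model.* Taking $\phi_r=f_o$ for $r<R$ gives the gradient correction of DANE [11], with $\Lambda\le D\delta$.

The choice that yields the new rates uses all scales:

$$\phi_r=\frac1{|\mathcal B_o(r)|}\sum_{i\in\mathcal B_o(r)}f_i.\tag{6}$$

The telescoping sum (4) is related to nested variance reduction [12], with graph distance deciding both the batch and its delay. Random data partitions were exploited in [13], and neighborhood heterogeneity was used to analyze decentralized SGD in [14].

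## V. Convergence Analysis

### A. Arbitrary placements

**Theorem 1.** Let Assumptions 1–2 hold and set $\alpha=\theta/(12\Lambda+2L/Q)$. Then MGP gives all nodes a common $\epsilon$-stationary point within

$$2D+\Big(48\Lambda+\frac{8L}{Q}\Big)\frac\Delta\epsilon\tag{7}$$

rounds.

*Proof.* See Appendix A.

By Section IV, one can always arrange $\Lambda\le D\min\{L,\delta\}$. For $T\ge1$, Theorem 1 therefore contains the bound of [1] whenever $D=O(\sqrt\gamma)$, as on rings and grids. On other graphs, its worst case is within a factor $O(\log N)$ of that bound, by Proposition 1 below.

### B. Almost all placements

Define

$$\sigma_o(r):=\sqrt{\frac1{|\mathcal B_o(r)|}-\frac1N},\qquad \Sigma:=\min_{o\in\mathcal V}\sum_{r\ge0}\sigma_o(r).\tag{8}$$

The number $\sigma_o(r)$ is the scale of the sampling error of a random set of $|\mathcal B_o(r)|$ objectives.

**Proposition 1.** On every connected graph, $\Sigma\le6\gamma^{1/4}$ and $D\le\lceil\sqrt\gamma\rceil(1+\log_2N)$.

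*Proof.* See Appendix B.

**Theorem 2.** Fix any collection of objectives satisfying Assumptions 1–2, and let $p\in(0,1)$. Set

$$\beta=2d\ln(1+140D^2T)+\ln(eD/p),\qquad \hat\Lambda=\delta\min\{D,\,14\sqrt\beta\,\Sigma\}.$$

Run MGP with a root attaining (8), the models (6), and $\alpha=\theta/(12\hat\Lambda+2L/Q)$. For all but a fraction $p$ of the placements, the conclusion of Theorem 1 holds with $\hat\Lambda$ in place of $\Lambda$. In particular, the number of rounds is

$$O\big(D+\sqrt\beta\,\Sigma\,T\big)\le O\Big(D+\sqrt\beta\,\gamma^{1/4}\frac{M\Delta}{\epsilon}\Big).\tag{9}$$

*Proof.* See Appendix C.

Taking $p=e^{-d}$ does not change the order of (9). Restarting gives a corresponding result under the P-Ł condition.

**Corollary 1.** Suppose also that $\|\nabla\bar f(x)\|^2\ge2\nu(\bar f(x)-f^*/N)$ for all $x$, with $0<\nu\le M$, and let $\epsilon\le\Delta/2$. Restarted MGP finds $x$ with $f(x)-f^*\le\epsilon$ in

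$$O\Big(\Big(D+\frac{\Lambda+L/Q}{\nu}\Big)\log\frac\Delta\epsilon\Big)$$

rounds. For all but a fraction $p$ of the placements, $\Lambda$ may be replaced by $\hat\Lambda$, with $\beta=O\big(d\log\frac{DM\Delta}{\nu\epsilon}+\log\frac1p\big)$.

*Proof.* See Appendix C.

For comparison, the bound of [7] is $\tilde O(\sqrt\gamma\,(M/\nu)\log(\Delta/\epsilon))$.

### C. Communication lower bounds

The next theorem covers all randomized algorithms in the model of Section II. Messages may have unlimited length, and no linear-span condition is imposed.

**Theorem 3.** Let $T\ge CD\log(2D)$ and $d\ge C\log(NQT)$, and fix an algorithm. In each case below, there are objectives satisfying Assumptions 1–2 on which the algorithm reaches (2) with probability at most $1/3$ within the stated number of rounds.

1. On any connected graph, under uniformly random placement: $\dfrac{c\,\Sigma\,T}{\log(2D)\log T}$ rounds.
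2. On a ring or path, under uniformly random placement: $c\,\gamma^{1/4}T$ rounds.
3. On a path with $N$ divisible by $4k$, under a fixed placement admitting models with $\Lambda\le4kM$: $c\,kT$ rounds.

*Proof.* See Appendix D. We refer to these cases as (i)–(iii).

For $d=\Theta(\log(NQT))$, case (i) and Theorem 2 determine the complexity under random placement on every graph, up to logarithms. Case (iii) shows that the term $\Lambda\Delta/\epsilon$ in (7) is needed. With $k=N/4$, it gives $\Omega(\sqrt\gamma\,T)$ in the same dimension. The gain in (9) is therefore not explained by low dimension alone.

## VI. Conclusion

For almost all placements, the network factor in distributed nonconvex optimization drops from $\sqrt\gamma$ to $\Sigma\le6\gamma^{1/4}$, at a cost of $\tilde O(\sqrt d)$. MGP attains this rate with gradients and vector messages only, and no algorithm can improve on $\Sigma$ by more than logarithms. Whether the factor $\sqrt d$ is necessary remains open.

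## VII. Appendix

### A. Proof of Theorem 1

Let $\mathcal X$ be a ball containing all points within $\varrho:=4\Delta/(N\theta)$ of the initial point. Define

$$\omega_r(s):=\sup\{\|\nabla h_r(x)-\nabla h_r(y)\|:x,y\in\mathcal X,\ \|x-y\|\le s\}.$$

**Lemma 1.** Suppose $\sum_{r<R}\omega_r(3\alpha)\le\theta/4$ and $L\alpha/Q\le\theta/2$. Then MGP outputs an $\epsilon$-stationary point within $2R+\varrho/\alpha$ rounds, and its path has length at most $\varrho$.

*Proof.* Suppose all iterates so far lie in $\mathcal X$. The root moves at most $\alpha$ per unit time, so $\|y_r-y_{r+1}\|\le3\alpha$ in (5). Hence $\|g-\nabla\bar f(x)\|\le\theta/4$.

If the algorithm stops, then $\|\nabla\bar f(x)\|\le\theta$. Otherwise $\langle\nabla\bar f(x),g/\|g\|\rangle\ge\theta/2$, and the step decreases $\bar f$ by at least

$$\frac\alpha Q\Big(\frac\theta2-\frac{L\alpha}{2Q}\Big)\ge\frac\alpha Q\cdot\frac\theta4.$$

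The total decrease is at most $\Delta/N$. The path, including the new step, therefore has length at most $\varrho$, which closes the induction. At most $\varrho/\alpha$ iterations are completed. Filling the pipeline and broadcasting the output take $2R$ further rounds. ∎

Since $\sum_r\omega_r(3\alpha)\le3\alpha\Lambda$, the stated $\alpha$ satisfies both conditions, and (7) follows from $N\theta^2=\epsilon$. ∎

### B. Proof of Proposition 1

We use the polynomial method for graph distances [15]. Let $t=\lceil\sqrt\gamma\rceil$. A scaled Chebyshev polynomial $P_t$ of degree at most $t$ satisfies $P_t(0)=1$ and $|P_t|\le2e^{-2t/\sqrt\gamma}<1/2$ on the nonzero spectrum of $\mathbf P$.

Take $S=\mathcal B_o(r)$ and $S'=\mathcal V\setminus\mathcal B_o(r+t)$. These sets are more than $t$ apart, so $\mathbf 1_S^{\mathsf T}P_t(\mathbf P)\mathbf 1_{S'}=0$. Separating the components along $\mathbf 1$ gives

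$$\frac{|S||S'|}N\le\frac12\sqrt{|S|\Big(1-\frac{|S|}N\Big)|S'|\Big(1-\frac{|S'|}N\Big)}.$$

After rearrangement, this says $\sigma_o(r+t)\le\sigma_o(r)/2$. Also $\sigma_o(r)\le(r+1)^{-1/2}$, because a ball other than $\mathcal V$ has at least $r+1$ nodes. Hence

$$\sum_{r\ge0}\sigma_o(r)\le2\sum_{r<t}(r+1)^{-1/2}\le4\sqrt t\le6\gamma^{1/4}.$$

Finally, $\sigma_o(jt)<2^{-j}$, whereas every nonzero value of $\sigma_o$ exceeds $1/N$. This gives the diameter bound. ∎

### C. Proofs of Theorem 2 and Corollary 1

**Lemma 2.** Use the root and models of Theorem 2. Fix $s>0$ and a ball $\mathcal X$ of radius $\varrho$. If

$$\beta\ge2d\ln(1+4D\varrho/s)+\ln(eD/p),$$

then $\sum_{r<R}\omega_r(s)\le14\sqrt\beta\,\Sigma\,\delta s$ for all but a fraction $p$ of the placements.

*Proof.* Fix $r<R$ and points $x,y$ with $\|x-y\|\le2s$. The vectors

$$v_a=\nabla(\varphi_a-\bar f)(x)-\nabla(\varphi_a-\bar f)(y)$$

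sum to zero and have norm at most $H:=2\delta s$. Let $V=|\mathcal B_o(r)|$ and $k=\min\{V,N-V\}$. Passing to the complement if necessary, $V\|\nabla h_r(x)-\nabla h_r(y)\|$ is distributed as $X=\|\sum_{a\in S}v_a\|$, for a uniformly random $k$-subset $S$.

We have

$$\mathbb EX^2=\frac{k(N-k)}{N(N-1)}\sum_a\|v_a\|^2\le kH^2.$$

Reveal the elements of $S$ one at a time. Two outcomes of a draw can be coupled so that the final sets differ by at most one swap. The Doob martingale of $X$ thus has increments at most $2H$. By Azuma's inequality, with probability at least $1-e^{-\beta}$,

$$X\le(1+\sqrt{8\beta})\sqrt kH\le4\sqrt{\beta k}\,H.$$

Since $\sqrt k/V\le\sqrt2\,\sigma_o(r)$, this implies

$$\|\nabla h_r(x)-\nabla h_r(y)\|\le12\sqrt\beta\,\sigma_o(r)\,\delta s.$$

The ball $\mathcal X$ has an $s/(2D)$-net with at most $(1+4D\varrho/s)^d$ points. A union bound covers all $r<R$ and all pairs of net points within distance $2s$. Each $\nabla h_r$ is $\delta$-Lipschitz, so rounding a pair to the net adds at most $\delta s/D$. Sum over $r$ and use $\Sigma\ge\sigma_o(0)\ge1/2$. ∎

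*Proof of Theorem 2.* If $\hat\Lambda=\delta D$, apply Theorem 1. Otherwise take $s=3\alpha$ and $\varrho=4\Delta/(N\theta)$. Since $\alpha\ge\theta/(26MD)$, we have $4D\varrho/s\le140D^2T$. Lemma 2 gives $\sum_r\omega_r(3\alpha)\le3\alpha\hat\Lambda\le\theta/4$, and Lemma 1 applies. Proposition 1 gives (9). ∎

*Proof of Corollary 1.* Start stage $j=0,1,\dots$ at the previous output, with tolerance $\theta_j^2=\nu2^{-j}\Delta/N$. By the P-Ł inequality, this stage reduces the bound on $f-f^*$ from $2^{-j}\Delta$ to $2^{-j-1}\Delta$. It costs at most $2D+(48\Lambda+8L/Q)/\nu$ rounds.

By Lemma 1, the paths of all stages have total length at most $14\sqrt{\Delta/(N\nu)}$. For the second claim, apply Lemma 2 to the ball of this radius about the origin, once for each stage's value of $3\alpha$. The ball and these values do not depend on the placement. A union bound over the $\lceil\log_2(\Delta/\epsilon)\rceil$ stages gives the stated $\beta$. ∎

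### D. Proof of Theorem 3

The hard function hides a descending tube in a rising background. This idea appears in single-machine lower bounds [16], [17], and gradient descent is already known to be optimal in sufficiently large fixed dimension [18], [19]. We need an additional property: directions to the next part of the tube must be divided among the nodes. We therefore give a complete construction.

#### 1) The hard function

Write $x=(u,y)\in\mathbb R\times\mathbb R^n$, where $n=d-1$. Let $\chi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. Set $B(v)=1-\chi(\|v\|-1)$. Then $B=1$ for $\|v\|\le1$, $B=0$ for $\|v\|\ge2$, and

$$\min\{B,1-B\}\le\|\nabla B\|^2.\tag{10}$$

Fix $\lambda=100$, $m\in\{\lambda,\lambda^2\}$ and an integer $J\ge0$. Put

$$\rho_j=\lambda^j,\qquad \ell_0=4,\qquad \ell_j=(m+4)\rho_j+m\ell_{j-1}.$$

Then $4\rho_j\le\ell_j\le C\rho_j^2$ and $\ell_{j+1}\le C\ell_j$. If $m=\lambda$, then also $\ell_j\le C(j+1)\lambda^j$.

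A *room of level $j$* occupies an interval of $u$ of length $\ell_j$. It has a center $c_0$, a *secret* $z\in\mathbb R^n$, and a height $a(u)\in[\rho_{j+1},2\ell_{j+1}]$ that is affine with slope $2$. Write

$$\rho=\rho_j,\qquad v=\frac{y-c_0}\rho,\qquad B_0=B(v),\qquad G_z=\frac\rho{20}\Big(\frac12\|v\|^2-\langle z,v\rangle\Big).$$

We call $G_z$ the *guide*. The room also has an inner bump $B_1=B((y-c_1(u))/\kappa(u))$, initially with $c_1=c_0+\rho z$ and $\kappa=\rho/\lambda$. Its depth function is

$$Z=(a-b)B_0+bB_1-\mu B_0G_z.\tag{11}$$

The functions $b(u)$, $\mu(u)$, $c_1(u)$ and $\kappa(u)$ evolve as follows. Each phase other than a child room has length $\rho$, and $t\in[0,1]$ denotes its elapsed fraction.

- **P1.** Set $b=0$ and $\mu=\chi(t)$.
- **P2.** Set $b=\rho t^2$ and $\mu=1$.
- **P3.** Set $\mu=1-\chi(t)$, and keep $\mu=0$ afterwards. From P3 until P5, $b$ grows with slope $2$.
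- **P4.** If $j\ge1$, repeat the following two steps $m$ times.
  - Run a child room of level $j-1$, with center $c_1$ and height $b$. Its depth function replaces $bB_1$ in (11). When it ends, its inner bump becomes $B_1$.
  - *Move* $(c_1,\kappa)$ to $(c_0+\rho\zeta,\rho/\lambda)$ by interpolation with weights $1-\chi(t)$ and $\chi(t)$. Each move has its own *destination* $\zeta\in\mathbb R^n$.
- **P5.** Set $b=\tilde b+(a-\tilde b)\chi(t)$, where $\tilde b$ is the affine continuation of $b$.

A room begins with $Z=aB_0$ and ends with $Z=aB_1$. The $u$-derivatives there are $2B_0$ and $2B_1$, so the pieces join in a $C^1$ manner.

The top room has level $J$, interval $[0,\ell_J]$, center $0$ and height $\rho_{J+1}+2u$. Let $\psi(t)=\int_0^t(1-s)_+\,ds$. Using the quantities of the top room, define

$$F=\tfrac12(\|y\|-\rho_J)_+^2+\begin{cases}-u+(\rho_{J+1}-2\psi(-u))(1-B_0),&u\le0,\\ u+\rho_{J+1}-Z,&0\le u\le\ell_J,\\ u+\rho_{J+1}-(\rho_{J+1}+2\ell_J+2\psi(u-\ell_J))B_1,&u\ge\ell_J.\end{cases}$$

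In the last line, $B_1$ is the final bump.

**Lemma 3.** Suppose all secrets and destinations have norm at most $1/2$. Then $F$ is $C$-smooth and coercive, and $F(0)-\min F\le2\ell_J$. There is an absolute $\eta>0$ such that $\|\nabla F(u,y)\|\le\eta$ implies that $u>\ell_J$ and $y$ lies in the support of the final bump.

*Proof.* In each room, $\|c_1-c_0\|\le0.51\rho$ and $\kappa\le\rho/100$. Its inner bump and children are therefore supported in $\|v\|<1$.

Fix $u\in[0,\ell_J]$ and consider the innermost room containing $u$. Each ancestor contributes a term $(a-b)B_0$ that is constant in $u$. The Hessians of these terms are bounded by $C$ and supported on disjoint shells.

In the innermost room, we have $a,b\le C\rho^2$, $|b'|\le C\rho$ and $|b''|\le C$. The first and second derivatives of its bumps and of $\mu$ are bounded by $C/\rho$ and $C/\rho^2$. Thus $F$ has a bounded Hessian almost everywhere, and the same holds for $u\notin[0,\ell_J]$. Its gradient is continuous and piecewise Lipschitz, so $F$ is $C$-smooth.

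Coercivity follows from the definition. Induction gives $Z\le a+\rho_J$, so $F\ge-2\ell_J$, while $F(0)=0$.

Now suppose $\|\nabla_yF\|\le\eta$, with $\eta$ small. We show that $|\partial_uF|\ge1/2$ for $0\le u\le\ell_J$. In the innermost room, $\partial_uF=1$ if $\|v\|\ge2$. For $\|v\|\le2$, we have $|G_z|\le0.15\rho$ and $|\mu'G_z|\le1/4$, and

$$\partial_uF=\begin{cases}1-(2-b')B_0+\mu'B_0G_z,&1\le\|v\|\le2\quad\text{(shell)},\\ -1+b'(1-B_1)-b\,\partial_uB_1+\mu'G_z,&\|v\|\le1\quad\text{(floor)}.\end{cases}$$

In P1 and P2, we have $a-b\ge\lambda\rho$. On the shell, the radial derivative then gives

$$\eta\ge\rho\|\nabla_yB_0\|+\mu B_0/40.\tag{12}$$

On the floor, $\nabla_yF=-b\nabla_yB_1+\mu(v-z)/20$. Both terms are nonnegative multiples of $y-c_1$ in every phase, so

$$\eta\ge b\|\nabla_yB_1\|+\mu\|v-z\|/20.\tag{13}$$

There are three cases.

- *P1.* On the floor, $\partial_uF\le-3/4$. On the shell, (10) and (12) put $B_0$ within $\eta^2$ of $0$ or $1$. Hence $|\partial_uF|\ge3/4-2\eta^2$.
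- *P2.* On the shell, $B_0\le40\eta$, so $\partial_uF\ge1-80\eta$. On the floor, $\|v-z\|\le20\eta\le1/\lambda$, so $B_1=1$ and $\partial_uF=-1$.
- *P3, moves and P5.* Here $b\ge\rho$ and $2\le b'\le Cb/\rho$. In P5, the upper bound uses $b\ge2\ell_j-5\rho\ge ca$. On the shell, $\partial_uF\ge3/4$. On the floor, $\|c_1'\|,|\kappa'|\le C$ and (13) give $|b\,\partial_uB_1|\le C\eta$. Moreover, (10) and (13) put $B_1$ within $\eta^2\rho^2/b^2$ of $0$ or $1$. So $b'(1-B_1)$ is either at most $C\eta^2$ or at least $2-2\eta^2$. Either way, $|\partial_uF|\ge1/2$.

For $u\le0$, the bound on $\nabla_yF$ forces $\|y\|\le\rho_J+\eta$, so $\partial_uF\le-1+6\eta^2$. For $u>\ell_J$, we have $\partial_uF=1$ outside the final bump. ∎

#### 2) Dividing the secrets among the nodes

Number the rooms $s=1,\dots,K$ in order of their starting points $u_s$, and let $j(s)$ be the level of room $s$. Note that $K\le\ell_J$. Draw all secrets $z_s$, all destinations, and auxiliary vectors $\xi_{s,i}$ independently from $\mathcal N(0,I/(16n))$. Let $\mathcal A$ be the event that all these vectors have norm at most $1/2$. Each violates this bound with probability at most $e^{-n/2}$.

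Node $i$ receives a *share* $z_{s,i}$, chosen according to the case of Theorem 3. Write $\bar\xi_s=\frac1N\sum_i\xi_{s,i}$.

- In case (i), take $m=\lambda$ and $z_{s,i}=z_s+\rho_{j(s)}(\xi_{s,i}-\bar\xi_s)$.
- In case (ii), take $m=\lambda^2$ and $z_{s,i}=z_s+\sqrt N(\xi_{s,i}-\bar\xi_s)$.
- In case (iii), take $m=\lambda^2$. Successive blocks of $k$ nodes receive, periodically, the shares $2(z_s+\xi_{s,1})$, $0$, $2(z_s-\xi_{s,1})$ and $0$.

Define $F_i$ by replacing $z_s$ with $z_{s,i}$ *in the guides only*. The guides are affine in $z_s$ and the shares average to $z_s$, so $\frac1N\sum_iF_i=F$.

The replacement changes the Hessian by at most $C\|z_{s,i}-z_s\|/\rho_{j(s)}$, and only one guide is active at any $u$. On $\mathcal A$, each $F_i$ is therefore $C_1A$-smooth, where $C_1$ is absolute. Here $A=\sqrt N$ in case (ii), and $A=1$ otherwise.

Call a set $S\subseteq\mathcal V$ *blind at level $j$* if a level-$j$ secret, given its shares in $S$, has conditional covariance at least $I/(32n)$. Subsets of blind sets are blind, and $\mathcal V$ is not blind.

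For shares $z+\tau(\xi_i-\bar\xi)$, differences within a nonempty set $S$ are jointly independent of $z$ and the mean share over $S$. That mean equals $z$ plus independent noise, whose covariance is $\tau^2(1/|S|-1/N)$ times that of $z$. Hence

$$S\text{ is blind}\iff\tau^2\Big(\frac1{|S|}-\frac1N\Big)\ge1.\tag{14}$$

In case (iii), a set is blind unless it contains both kinds of nonzero share.

#### 3) Propagation of information

Define deterministic times by $t_0(i)=0$ and

$$t_s(i)=\min\Big\{t:\ \{i':t_{s-1}(i')+\operatorname{dist}(i',i)\le t\}\text{ is not blind at level }j(s)\Big\}.$$

The triangle inequality gives $t_s(i)\le t_s(i')+\operatorname{dist}(i,i')$. It follows that $t_{s-1}(i)\le t_s(i)\le sD$. Put $t^*=\min_it_K(i)$. We count each node's current decision as one additional query at every time.

**Lemma 4.** The probability that $\mathcal A$ holds and some query before time $t^*$ satisfies $\|\nabla F\|\le\eta$ is at most $N(Q+1)DKe^{-n/2}$.

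*Proof.* We first define truncated functions $F_i^s$. For $u\le u_s$, let $F_i^s=F_i$. For $u>u_s$, let $\mathcal C$ be the innermost room, among room $s$ and its ancestors, whose interval contains $u$. Intervals are taken open on the right, and $\mathcal C$ is the top room if $u\ge\ell_J$. Obtain $F_i^s$ by deleting the inner term of $\mathcal C$, which is either its multiple of $B_1$ or its child's depth function.

The function $F_i^s$ is $C^1$. It depends only on the variables used before $u_s$ and on node $i$'s shares for rooms $1,\dots,s$.

Say that a query with $u>u_s$ *hits* if $\|y-c_1(u)\|\le2\kappa(u)$, where $c_1,\kappa$ belong to $\mathcal C$. During a child, these are the child's center and radius. On $\mathcal A$, a query that does not hit receives the same answer from $F_i^s$ and $F_i$. By Lemma 3, it also has $\|\nabla F\|>\eta$.

Consider an ideal execution in which node $i$ at time $t<t^*$ is answered by $F_i^s$, where $s$ is the least index with $t_s(i)>t$. Call $s$ its state. On $\mathcal A$, the real and ideal executions agree until the first hit. It thus suffices to bound the probability of a hit in the ideal execution.

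Fix a query of node $i$ at time $t$, in state $s$. It depends only on the algorithm's random choices and on answers received at pairs $(i',t')$ with $t'+\operatorname{dist}(i',i)\le t$. Every such pair has $t_s(i')>t'$, so its state is at most $s$. The nodes of the pairs in state $s$ satisfy $t_{s-1}(i')+\operatorname{dist}(i',i)\le t$. They form a blind set because $t<t_s(i)$.

Condition on the random choices, the variables used before $u_s$, all earlier shares, and the shares of $z_s$ in this blind set. The query is now fixed. The remaining secrets and destinations, including $z_s$, are independent Gaussians with covariance at least $I/(32n)$.

One of these remaining variables enters $c_1(u)$ with coefficient at least $\lambda\kappa(u)/2$:

- Outside a move, $c_1=c_0+\rho\zeta$ and $\kappa=\rho/\lambda$, where $\zeta$ is $z_s$ or a destination used after $u_s$.
- During a move, the destination has coefficient $\chi\rho$. The last variable of the preceding child has coefficient $(1-\chi)\rho/\lambda$. That child contains room $s$, equals it, or starts later, so both variables remain unrevealed. The two coefficients sum to $\lambda\kappa$.

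Condition also on all other variables. A hit then requires this variable to lie in a fixed ball of radius $4/\lambda$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so the probability is at most

$$(4\sqrt{32e}/\lambda)^n\le e^{-n/2}.$$

A union bound over at most $N(Q+1)DK$ queries completes the proof. ∎

Let $r_j(i)$ be the least radius for which $\mathcal B_i(r)$ is not blind at level $j$.

**Lemma 5.** There is a node $o$ such that $t^*\ge m^{J-j}r_j(o)$ for all $0\le j\le J$.

*Proof.* Choose $i_K$ with $t_K(i_K)=t^*$. The nonblind set defining $t_s(i_s)$ contains a node $i_{s-1}$ at distance $d_s\ge r_{j(s)}(i_s)$ from $i_s$. This node satisfies $t_{s-1}(i_{s-1})+d_s\le t_s(i_s)$. Choosing such nodes backwards gives $\sum_sd_s\le t^*$.

Let the weight of a room be the sum of $d_s$ over that room and its descendants. These rooms have consecutive indices. Starting at the top, repeatedly select a lightest child. This gives nested rooms $s_J,\dots,s_0$, where $s_j$ has weight at most $t^*/m^{J-j}$. For $o=i_{s_0}$,

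$$r_j(o)\le r_j(i_{s_j})+\operatorname{dist}(i_{s_j},o)\le\sum_{s=s_j}^{s_0}d_s\le\frac{t^*}{m^{J-j}}.\qquad∎$$

#### 4) Completion of the proof

Set $M_0=M/(C_1A)$, $\theta_0=4\theta/\eta$, and

$$f_i(x)=\frac{\theta_0^2}{M_0}F_i\Big(\frac{M_0x}{\theta_0}\Big).$$

On $\mathcal A$, these functions are $M$-smooth, $f$ attains its minimum, and $f(0)-f^*\le C_2A\ell_J\epsilon/M$ for an absolute $C_2\ge1$. Choose the largest $J$ with $C_2A\ell_J\le T$. Such a $J$ exists by the hypothesis on $T$, and Assumption 2 then holds.

If (2) holds, smoothness gives $\|\nabla\bar f(\bar x)\|\le2\theta$. Some node also has $M\|x_i-\bar x\|\le\theta$. That node satisfies $\|\nabla\bar f(x_i)\|\le3\theta$, which corresponds to $\|\nabla F\|<\eta$.

Since $K\le T$ and $d\ge C\log(NQT)$, we have $\Pr(\mathcal A)\ge3/4$, and the bound in Lemma 4 is at most $1/4$. Conditioned on $\mathcal A$, the algorithm therefore succeeds before time $t^*$ with probability at most $1/3$.

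In cases (i) and (ii), the conditional law of $(f_1,\dots,f_N)$ is invariant under permutations. Averaging yields a fixed collection with the same bound under uniformly random placement. In case (iii), averaging yields a fixed instance. It remains to estimate $t^*$.

*Case (i).* Maximality of $J$ gives $\lambda^J\ge cT/\log T\ge2D$. For the node $o$ of Lemma 5, choose $r<D$ maximizing $(r+1)\sigma_o(r)$, and write $\sigma=\sigma_o(r)$. Then

$$(r+1)\sigma\ge\frac\Sigma{1+\ln D},\qquad \sigma\ge\frac{\sigma_o(0)}D\ge\frac1{2D}.$$

The least $j$ with $\lambda^j\sigma\ge1$ satisfies $j\le J$ and $\lambda^j\le\lambda/\sigma$. By (14), $r_j(o)\ge r+1$. Hence

$$t^*\ge\lambda^{J-1}(r+1)\sigma\ge\frac{c\,\Sigma\,T}{\log(2D)\log T}.$$

*Case (ii).* Here $m^J\ge cT/\sqrt N$. By (14), every set of at most $N/2$ nodes is blind, so $r_0(o)\ge N/8$. Lemma 5 gives $t^*\ge c\sqrt N\,T$, and $\gamma=\Theta(N^2)$.

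*Case (iii).* Here $m^J\ge cT$ and $r_0(o)\ge k/2$, so $t^*\ge ckT$. To bound $\Lambda$, root the path at an endpoint. The first $4k$ objectives average exactly to $\bar f$. We may therefore take $\phi_r=\bar f$ for $r\ge4k-1$ and $\phi_r=0$ for smaller $r$, which gives $\Lambda\le4kM$. ∎
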